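# Semi-supervised learning without a margin: minimax rates for any number of overlapping clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the cluster assumption, unlabeled data are known to improve the rate of learning when the clusters are few and their boundaries keep a margin from one another. But the boundaries of overlapping clusters usually cross, and many clusters cut the domain into more pieces than there are labels. We show that generically neither a margin nor a bound on the number of clusters is needed. Take any mixture in $d$ dimensions whose components have Lipschitz supports and Hölder-$\alpha$ densities and regression functions, and perturb the location and weight of each component slightly at random. Given polynomially many unlabeled examples, we determine the minimax risk, up to constants, for every number $n$ of labels and every number $K$ of clusters. If $\alpha\le(d+1)/2$, it is $n^{-2\alpha/(2\alpha+d)}$, the rate for a single smooth function, however large $K$ is. For larger $\alpha$ it grows with $K$ and saturates at $n^{-(d+1)/(2d+1)}$, which is faster than $n^{-1/2}$ in every dimension. Without the unlabeled data, or without the perturbation, no learner improves on $n^{-1/d}$.

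## 1 Introduction

Semi-supervised learning (SSL) tries to replace costly labeled examples by cheap unlabeled ones. Its most common justification is the cluster assumption: the data come from a mixture, and the target function is simple on each component. Singh, Nowak and Zhu [1] gave this idea a minimax form. The supports of the components divide the domain into *decision sets*. Their learner estimates these sets from $m$ unlabeled examples, then fits a separate function on each from $n$ labeled ones. In regression with Hölder-$\alpha$ components it attains the rate $n^{-2\alpha/(2\alpha+d)}$ up to logarithms, while overlap limits supervised learning (SL) to $n^{-1/d}$.

That analysis has two restrictions. The boundaries of the components must be separated by a margin, which excludes even two partly overlapping balls. The number $K$ of components must also be fixed, because there may be up to $2^K$ decision sets and each needs its own labels. The paper closes by noting that SSL can then do harm if the number of decision sets grows with $n$, and asks for a procedure that recognizes this situation. It is thus unclear whether the gain belongs to clustered data in general or only to a few well-spaced clusters.

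In this paper we remove both restrictions. An adversary chooses any number of components, with any weights and any overlaps, and the location and weight of each component are then perturbed slightly at random. We construct a learner that does not know $K$, uses polynomially many unlabeled examples, and is minimax optimal up to a constant for every pair $(n,K)$. Over the class of all finite mixtures, the optimal rate is
$$n^{-2\bar\alpha/(2\bar\alpha+d)},\qquad \bar\alpha=\min\{\alpha,\ (d+1)/2\}.$$
So a regression function with arbitrarily many jumps, on surfaces of unknown shape, can be learned as if it had up to $(d+1)/2$ derivatives, and no more. There is no need to fall back on SL when the decision sets are numerous. The perturbation cannot be dropped: without it, three components force the rate $n^{-1/d}$ even if the marginal density is known.

The learner never estimates a decision set, and it rests on two observations. The first concerns crossings. Where two Lipschitz surfaces meet, their shapes do not reveal which piece continues which. We therefore attach to each boundary point an extra coordinate, the size of the density jump there. Two such lifted boundaries generically meet in codimension two, so a typical path along one of them misses all the others. The second observation is that the regression function times the marginal density is *additive* over components. Once the individual boundaries are known, this product lies close to a known linear space whose dimension does not depend on $K$.

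Earlier theory is surveyed in [2]. Castelli and Cover [3] assume an identifiable mixture, and Dan et al. [4] use order $K\log K$ labels to match $K$ given components to classes. Nonparametric components can be identified under separation conditions [5]; ours are not identifiable. Rigollet [6] and, recently, Tan and Zang [7] treat clusters as distinct regions of high density. Goldberg et al. [8] allow intersecting manifolds, but still learn on each decision set separately. The bound of Azizyan, Singh and Wasserman [9] grows with a covering number of the support, and their separation from SL uses a class that changes with $n$. Here the class can be fixed and the unlabeled sample is finite, in line with the requirements of [10].

Several of our tools have precedents. Random perturbation of a worst-case instance is the smoothed analysis of [11], applied to Gaussian mixtures in [12]. Aragam and Yang [13] use unequal mixing weights to tell apart the curves in a mixed regression, an idea related to our lifting. Bounding a linear width by the trace of an operator is classical [14]. The exponent at which our rate saturates also governs approximation by combinations of half-space indicators [15]; see [16] for a statistical counterpart. There the sets come from a known finite-dimensional family, whereas here they are arbitrary Lipschitz domains that must be learned. Our supervised lower bound adapts the one in [1].

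Section 2 sets up the model. Section 3 recovers the individual boundaries from unlabeled data, and Section 4 turns them into a small linear space. Section 5 gives the learner and the matching bounds. Section 6 discusses what remains open, and Section 7 contains the proofs.

## 2 Model distributions with overlapping clusters

Fix $d\ge2$, $\alpha\ge1$ and positive constants $b,\kappa,L$, $r_0\le1/4$ and $p_{\min}\le1$. Let $\mathcal X=[0,1]^d$, and let $[\alpha]$ be the largest integer strictly below $\alpha$. For a function $u$ on $\mathbb R^d$, the Hölder norm $\|u\|_\alpha$ is the largest sup-norm of a partial derivative of order at most $[\alpha]$, plus the largest Hölder-$(\alpha-[\alpha])$ constant of one of order $[\alpha]$. We write $\|\cdot\|$ for the Lebesgue $L^2$ norm and $B(x,r)$ for a closed ball.

The class $\mathcal P(K)$ consists of the mixture distributions of $(X,Y)$ with at most $K$ components and arbitrary proportions $a_k>0$, $\sum_ka_k=1$, whose components satisfy the following conditions.

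1. The support $C_k\subseteq[1/4,3/4]^d$ is compact and has a Lipschitz boundary. That is, in every ball of radius $r_0$ it coincides with an epigraph $\{z+tv:\ z\perp v,\ t\ge g(z)\}$, for some unit vector $v$ and some $L$-Lipschitz function $g$.
2. The density of $X$ is $w_k\mathbf 1_{C_k}$, where $w_k\ge b$ and $\|w_k\|_\alpha\le\kappa$.
3. The label satisfies $|Y|\le1$, and its conditional mean on $C_k$ is $f_k$, where $\|f_k\|_\alpha\le\kappa$.

Nothing is assumed about the relative positions of the components. Let $\mathcal P(\infty)=\bigcup_K\mathcal P(K)$.

A *perturbation of size* $\sigma\in(0,r_0/4]$ acts as follows. Fix an infinitely differentiable density $\varphi$ that is positive exactly on the open unit ball. For each $k$, draw $U_k$ from the density $\sigma^{-d}\varphi(\cdot/\sigma)$ and $\xi_k$ uniformly from $[1,1+\sigma]$, all independently. Component $k$ is translated by $U_k$, together with its conditional label distribution, and its weight becomes
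$$\pi_k=a_k\xi_k/Z\in[a_k/2,\,2a_k],\qquad Z=\sum_ja_j\xi_j\in[1,2].$$
The case $\sigma=0$ means no perturbation. From now on $C_k,w_k,f_k$ denote the translated objects. The marginal density $p$ and the regression function $f^*$ are given by
$$p=\sum_k\pi_kw_k\mathbf 1_{C_k}\le\kappa,\qquad q:=\sum_k\pi_kw_kf_k\mathbf 1_{C_k},\qquad f^*=q/p,$$
with $f^*=0$ where $p=0$.

A learner, possibly randomized, receives $n$ labeled and $m$ unlabeled independent examples from the perturbed distribution. Its excess risk is
$$\mathcal E(\widehat f)=\int_{\{p\ge p_{\min}\}}(\widehat f-f^*)^2\,p .$$
This is the full excess risk whenever $p\ge p_{\min}$ on its support, as in [1] and in all our lower bounds. Otherwise, as in [6], it leaves out the region of low density, which has probability at most $p_{\min}$. The minimax risk is
$$R_\sigma(n,m,K)=\inf_{\widehat f}\ \sup_{\mathcal P(K)}\ \mathbb E[\mathcal E(\widehat f)],$$
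where the expectation is over the perturbation and the data. Supervised learning is the case $m=0$, and $m=\infty$ means that the learner is given $p$.

Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,\alpha,b,\kappa,L,r_0,p_{\min}$ and $\varphi$. Unless stated otherwise, they do not depend on $n,m,K$ or $\sigma$.

## 3 Learning the Cluster Boundaries

Condition 1 has three elementary consequences, which are verified in Section 7.1.

- **(G1)** For $r\le1$, the $r$-neighborhood of $\partial C_k$ has volume $\lesssim r$. For a fixed point $y$ and any $r>0$, $P(\operatorname{dist}(y,\partial C_k)\le r)\lesssim r/\sigma$.
- **(G2)** There is a constant $\Lambda\ge\sqrt d$ such that, for small $h$ and $y\in\partial C_k$, the ball $B(y,\Lambda h)$ contains a cell of the grid $h\mathbb Z^d$ lying in $C_k$ and a cell disjoint from $C_k$.
- **(G3)** If $L$ is replaced by a larger constant $L'$, the direction $v$ in condition 1 can be taken from a fixed finite set $\mathcal V$.

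Put
$$\epsilon=\left(\frac{(\log m)^2}{m}\right)^{1/(6d+6)},\qquad h=\epsilon^6 .$$
Divide $\mathcal X$ into dyadic cubes $S$, called *patches*, whose side $r_1$ is the largest power of two with $8d(L'+1)r_1\le r_0$. The procedure has four steps.

1) *Jump detection.* Let $\widehat p$ be the histogram density estimate from the unlabeled data on the grid $h\mathbb Z^d$. A point $x$ is *marked* if the oscillation (supremum minus infimum) of $\widehat p$ on $B(x,2\Lambda h)$ is at least $b\epsilon/4$. Its *size* $s(x)$ is the oscillation of $\widehat p$ on $B(x,4\Lambda h)$, and its *lift* is $x^+=(x,\log s(x))\in\mathbb R^{d+1}$.

2) *Probing.* Steps 2–4 are carried out for each patch $S$ and each $v\in\mathcal V$. Use orthonormal coordinates $(z,t)$ centered at the center of $S$, with $t$ along $v$. Draw a *root* $z_0$ uniformly from $\mathcal Z=[-\sqrt d\,r_1,\sqrt d\,r_1]^{d-1}$. The *probes* are the points of $z_0+\epsilon^2\mathbb Z^{d-1}$ in $\mathcal Z$. Join the root to each probe by the lattice path that adjusts the coordinates one after another. These paths form a tree of depth $\lesssim\epsilon^{-2}$. The *column* of a probe $z$ is $\{(z,t):t\in h\mathbb Z,\ |t|\le r_0/2\}$.

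3) *Tracking.* Each marked point in the column of the root starts a track, which is extended along the tree. At a probe $z$, the track takes the marked point of the column whose lift is nearest to the lift of the point taken at the parent of $z$. Let $t(z)$ be the height of that point. If a column has no marked point, put $t=0$ there and at all its descendants.

4) *Set estimation.* For each track, minimize $\sum_z|\widehat g(z)-t(z)|$ over functions $\widehat g$ on the probes that are $L'$-Lipschitz for the $\ell^1$ distance. Extend $\widehat g$ to $\mathbb R^{d-1}$ with the same Lipschitz constant. Output the set $E=S\cap\{t\ge\widehat g(z)\}$, with a weight $s$ equal to the size of the starting point.

The result is a list $(E_i,s_i)$, $i=1,\dots,N$. It may contain repeated and spurious sets. The next lemma shows that their total weight is bounded, and that the list accounts for every component that is *heavy*, meaning $a_k\ge\epsilon$.

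**Lemma 1.** *There is a constant $m_0$ such that, for $m\ge m_0$, $\sigma\in(0,r_0/4]$ and every mixture in $\mathcal P(K)$, there is an event $\Omega$ with $P(\Omega^c)\le1/m$ and the following properties.*

*(i) On $\Omega$, $\|\widehat p-p\|^2\lesssim\epsilon$.*

*(ii) $\mathbb E[\mathbf 1_\Omega N]\lesssim K$ and $\mathbb E[\mathbf 1_\Omega\sum_is_i]\lesssim1$.*

*(iii) On $\Omega$, one can assign to each heavy $k$ and each patch $S$ a set $D_{k,S}\subseteq S$ that is either $\emptyset$, or $S$, or a listed set $E_i$ with $s_i\asymp a_k$. No index $i$ is used twice, and*
$$\mathbb E\big[\mathbf 1_\Omega\operatorname{vol}\big(D_{k,S}\,\triangle\,(C_k\cap S)\big)\big]\lesssim\epsilon/\sigma^2 .$$

The proof is in Section 7.1. The error in (iii) is free of $K$, although any number of other boundaries may cross that of $C_k$.

**Remark:** A margin can take the place of the perturbation. If distinct boundaries are farther apart than a large constant times $\epsilon^2$, none of the bad events in the proof can occur. The lemma then also holds for $\sigma=0$, with $\epsilon^2$ on the right side of (iii).

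## 4 Approximation and the Value of the Boundaries

Fitting a separate function to each listed set would cost labels in proportion to $N$. We compress the list instead. A dyadic cube in $\mathcal X$ has *level* $j$ if its side is $2^{-j}$. A set *cuts* a cube if both the set and its complement meet the cube in positive measure. Each $E_i$ is a patch intersected with a Lipschitz epigraph, so
$$E_i\text{ cuts }\lesssim2^{j(d-1)}\text{ cubes of level }j,\quad\text{for every }j\ge0.\tag{1}$$

Fix integers $0\le j_0\le J$ and put $\ell=2^J$. Let $V_J$ be the space of functions on $\mathcal X$ that are polynomials of degree at most $[\alpha]$ on each cube of level $J$. For a cube $Q$ of level $j$ and center $x_Q$ that is cut by $E_i$, and a multi-index $|\nu|\le[\alpha]$, define
$$\psi_{i,Q,\nu}(x)=\big(2^j(x-x_Q)\big)^\nu\,\mathbf 1_{Q\cap E_i}(x).$$
Let $\psi^\perp$ denote the component of $\psi$ orthogonal to $V_J$. With $\lambda_j=2^{j((d-1)/2-\alpha)}$, form the positive semidefinite operator of finite rank
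$$\mathsf T=\sum_{i=1}^N\ \sum_{j=j_0}^Js_i\lambda_j\sum_{Q\text{ of level }j,\ \nu}\psi^\perp_{i,Q,\nu}\otimes\psi^\perp_{i,Q,\nu}.$$
Let $W_{J,j_0}$ be the span of $V_J$, the functions $\psi_{i,Q,\nu}$ of level below $j_0$, and $\ell^d$ leading eigenfunctions of $\mathsf T$. No labels are used to construct this space.

**Lemma 2.** *Suppose (1) holds. Then $\dim W_{J,j_0}\lesssim\ell^d+N(2^{j_0(d-1)}-1)$. Moreover, let $u=\sum_{i\in\mathcal I}s_iu_i\mathbf 1_{E_i}$, where $\|u_i\|_\alpha\lesssim1$ and $\sum_{i\in\mathcal I}s_i\lesssim1$. Then, in $L^2(\mathcal X)$,*
$$\operatorname{dist}^2(u,W_{J,j_0})\ \lesssim\ \ell^{-2\alpha}+\ell^{-(d+1)}\Big(\sum_{j=j_0}^J\lambda_j\Big)^2\sum_{i=1}^Ns_i .$$

The proof is in Section 7.2. To see what the lemma gives, take $j_0=0$ and $\alpha\ge(d+1)/2$. The space $V_J$ alone approximates a jump with squared error of order $\ell^{-1}$. Increasing its dimension by a constant factor reduces this to $\ell^{-(d+1)}$, for any number of sets. In this sense the unlabeled data supply $d/2$ extra derivatives.

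## 5 Regression with Any Number of Clusters

Split the labeled data into two parts, the first of size $n_1=\lfloor n/2\rfloor$. For each pair $0\le j_0\le J\le\log_2(6n)$, let $e$ range over an orthonormal basis of $W_{J,j_0}$ and put
$$\widehat q=\sum_e\Big(\frac1{n_1}\sum_{i=1}^{n_1}Y_i\,e(X_i)\Big)e .$$
The corresponding candidate equals $\widehat q/\widehat p$, truncated to $[-1,1]$, on the set $G=\{\widehat p\ge p_{\min}/2\}$, and is zero elsewhere. The learner $\widehat f_{m,n}$ is the candidate with the least squared error on the second part of the labeled data. It uses neither $K$ nor $\sigma$. For fixed $d$ and $\alpha$, its linear programs and eigenvalue problems have size polynomial in $m$ and $n$.

With $\theta=\max\{0,\,2\alpha/(d-1)-1\}$, define
$$\beta(\ell,K)=\ell^{-2\alpha}+\ell^{-(d+1)}\min\{1,K/\ell^d\}^{\theta},\qquad\rho(n,K)=\min_{\ell\ge1}\Big\{\frac{\ell^d}n+\beta(\ell,K)\Big\}.$$

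**Theorem 1.** *For all $n,m\ge2$, $1\le K\le\infty$ and $\sigma\in(0,r_0/4]$,*
$$\sup_{\mathcal P(K)}\mathbb E[\mathcal E(\widehat f_{m,n})]\ \lesssim\ \rho(n,K)+\frac{\epsilon}{\sigma^2}+\min\big\{\sigma^{-2\alpha}\rho(n,K),\ K^2\epsilon^2\big\}.$$

For the lower bounds, the class must be large enough to contain uniform distributions on boxes.

**Theorem 2.** *Suppose that $b,r_0$ are small enough and $\kappa,L$ large enough, depending only on $d$. Then for all $n\ge1$, $m\ge0$ and $\sigma\in[0,r_0/4]$:*

*(a) $R_\sigma(n,\infty,K)\gtrsim\rho(n,K)$ for every $K$, even if the learner is also given all the $\pi_k$, $w_k$ and $C_k$.*

*(b) $R_\sigma(n,m,K)\gtrsim(n+m)^{-1/d}$ for $K\ge2$.*

*(c) $R_0(n,\infty,K)\gtrsim n^{-1/d}$ for $K\ge3$.*

The proofs are in Section 7.3. If $m\ge n^{12\alpha}$, then $\epsilon\lesssim n^{-2\alpha/(2\alpha+d)}\lesssim\rho(n,K)$, because $d+1<2\alpha+d$. The two theorems therefore give our main result.

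**Corollary 1.** *Under the conditions of Theorem 2, fix $\sigma\in(0,r_0/4]$. For all $n\ge2$, $m\ge n^{12\alpha}$ and $1\le K\le\infty$,*
$$R_\sigma(n,m,K)\asymp\rho(n,K),$$
*with constants that may depend on $\sigma$. In particular, $R_\sigma(n,m,\infty)\asymp n^{-2\bar\alpha/(2\bar\alpha+d)}$, where $\bar\alpha=\min\{\alpha,(d+1)/2\}$.*

Balancing $\ell^d/n$ against each term of $\beta$ gives the explicit rates in Table 1.

| Smoothness | Number of clusters | SSL minimax risk | SL lower bound |
|---|---|---|---|
| $\alpha\le\frac{d+1}2$ | any $K$ | $n^{-2\alpha/(2\alpha+d)}$ | $n^{-1/d}$ |
| $\alpha>\frac{d+1}2$ | $K\le K_1$ | $n^{-2\alpha/(2\alpha+d)}$ | $n^{-1/d}$ |
| $\alpha>\frac{d+1}2$ | $K_1\le K\le K_2$ | $n^{-1}(nK^\theta)^{d/(2d+1+d\theta)}$ | $n^{-1/d}$ |
| $\alpha>\frac{d+1}2$ | $K\ge K_2$ | $n^{-(d+1)/(2d+1)}$ | $n^{-1/d}$ |

Table 1: Rates for $K\ge2$, fixed $\sigma>0$ and $m\ge n^{12\alpha}$. Here $K_1=n^{(1+2/\theta)/(2\alpha+d)}$ and $K_2=n^{d/(2d+1)}$. Only constants are suppressed.

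Unlabeled data improve the rate by a power of $n$ in every row, except in the single case $d=2$, $\alpha=1$. In the first two rows the clusters cost only a constant factor in labels. In the last row, further clusters cost nothing more, even if they far outnumber the unlabeled examples. By Theorem 2(a), no additional information about the marginal distribution could improve any of these rates.

The gain does not depend on the perturbation being large. If $K$ and $1/\sigma$ are at most powers of $n$, the second entry of the minimum in Theorem 1 gives risk $\lesssim\rho(n,K)$ with $m$ polynomial in $n$ and a constant free of $\sigma$. The proof shows that this bound holds even if the adversary chooses the functions $f_k$ after seeing the perturbation.

Sharing labels between decision sets is essential. Take $K$ equally weighted copies of the uniform distribution on a ball, with either $Y\equiv1$ or $Y\equiv-1$, and perturb them. Fix $n$ and $\sigma$ and let $K\to\infty$. With probability tending to one, a test point in the shell swept by the boundaries shares its decision set with no labeled point. A learner that treats the decision sets separately therefore has worst-case risk bounded away from zero on $\mathcal P(\infty)$, uniformly in $n$, even if it knows those sets exactly.

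## 6 Concluding Remarks

For mixtures in general position, the benefit of unlabeled data requires neither a margin nor a small number of clusters. The useful objects to learn are the boundaries of the individual components, and jump sizes let these be followed through crossings. For fixed $\sigma$, the resulting label rate is optimal in both $n$ and $K$.

We have not determined the optimal number of unlabeled examples. The exponent of $m$ is $1/(6d+6)$ in Theorem 1 and $1/d$ in Theorem 2(b), so it is right only up to a constant factor. We also do not know whether perturbing the locations alone would suffice with polynomially many unlabeled examples. Finally, our results do not cover the risk in regions where the density is arbitrarily small, or components whose densities fall to zero continuously.

## 7 Proofs

### 7.1 Proof of Lemma 1

We first verify the geometric facts. For $r\le s\le r_0/4$, the points of a ball of radius $s$ within distance $r$ of $\partial C_k$ lie within vertical distance $(1+L)r$ of a graph. They therefore have volume $\lesssim rs^{d-1}$. Taking $s=r_0/4$ and $s=\sigma$ gives (G1), which is trivial for larger $r$.

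An $L$-Lipschitz epigraph is stable under adding the cone of half-angle $\vartheta=\arctan(1/L)$ about $v$, and its complement is stable under adding the opposite cone. This gives (G2). If $v'$ is within angle $\vartheta/2$ of $v$, that cone contains the cone of half-angle $\vartheta/2$ about $v'$. The set is then a $\cot(\vartheta/2)$-Lipschitz epigraph in direction $v'$, which gives (G3).

Throughout the rest of the proof, $m_0$ is large enough that $\epsilon$ is below any required constant.

**1) Jumps of the histogram.** Let $\bar p$ be the cellwise average of $p$, and let $\Omega=\{\sup|\widehat p-\bar p|\le\epsilon^3\}$. We have $p\le\kappa$ and $mh^d\epsilon^6=(\log m)^2$, and $\lesssim m$ cells meet $\mathcal X$. Bernstein's inequality and a union bound give $P(\Omega^c)\le1/m$, for every value of the perturbation.

Since $\alpha\ge1$, each $w_k$ is Lipschitz. By (G1), $w_k\mathbf 1_{C_k}$ is within squared distance $O(h)$ of its cellwise average. By convexity the same holds for $p$, which proves (i).

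Define
$$I_k(x)=\mathbf 1\{\operatorname{dist}(x,\partial C_k)\le5\Lambda h\},\qquad T(x)=\sum_ka_kI_k(x),\qquad\eta_k(x)=\pi_kw_k(x).$$
Then $ba_k/2\le\eta_k\le2\kappa a_k$, and $\log\eta_k$ has Lipschitz constant $O(1)$. Call $x$ *$k$-pure* if $\sum_{j\ne k}a_jI_j(x)\le\epsilon^3$. We claim that on $\Omega$:

- **(A)** If $x$ is marked, then $T(x)\ge c_0\epsilon$ for a constant $c_0>0$, and $s(x)\lesssim T(x)$.
- **(B)** If $x$ is marked and $k$-pure, then $\operatorname{dist}(x,\partial C_k)\le3\Lambda h$ and $|\log s(x)-\log\eta_k(x)|\lesssim\epsilon^2$.
- **(C)** If $k$ is heavy, $x$ is $k$-pure and $\operatorname{dist}(x,\partial C_k)\le\Lambda h$, then $x$ is marked.

Cells have diameter at most $\Lambda h$, so those meeting $B(x,4\Lambda h)$ lie in $B(x,5\Lambda h)$. On the latter ball, $\mathbf 1_{C_j}$ is constant whenever $I_j(x)=0$, and every $w_j$ varies by $O(h)$. Hence $s(x)\lesssim T(x)+\epsilon^3$. A marked point has $s(x)\ge b\epsilon/4$, so (A) follows.

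If $x$ is $k$-pure, the same reasoning gives
$$\widehat p(y)=\text{const}+\eta_k(x)F(y)+O(\epsilon^3),\qquad y\in B(x,4\Lambda h),\tag{2}$$
where $F(y)\in[0,1]$ is the fraction of the cell of $y$ that lies in $C_k$. If $\operatorname{dist}(x,\partial C_k)>3\Lambda h$, then $F$ is constant on $B(x,2\Lambda h)$ and $x$ is not marked. Otherwise, by (G2), $F$ takes both values $0$ and $1$ on $B(x,4\Lambda h)$, so $s(x)=\eta_k(x)+O(\epsilon^3)$. Dividing by $s(x)\ge b\epsilon/4$ gives (B).

In case (C), $F$ takes both values already on $B(x,2\Lambda h)$. By (2), the oscillation there is at least $b\epsilon/2-O(\epsilon^3)\ge b\epsilon/4$.

We can now prove (ii). By (A), on $\Omega$,
$$N\le\sum_x\sum_kI_k(x),\qquad\sum_is_i\lesssim\sum_x\sum_ka_kI_k(x),$$
where $x$ runs over the root columns of the $O(1)$ pairs $(S,v)$. Condition on the perturbation and average over the roots. By (G1),
$$\mathbb E\sum_xI_k(x)\lesssim h^{-1}\operatorname{vol}\{y:\operatorname{dist}(y,\partial C_k)\le6\Lambda h\}\lesssim1,$$
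and (ii) follows.

**2) Following one boundary.** Fix a heavy $k$ and a patch $S$, and condition on $U_k$, $\xi_k$ and the roots. If $\partial C_k$ misses $S$, take $D_{k,S}=C_k\cap S\in\{\emptyset,S\}$.

Otherwise, take the first $v\in\mathcal V$ for which $C_k$ coincides with an $L'$-Lipschitz epigraph $\{t\ge g(z)\}$ in the ball of radius $r_0$ about the center of $S$. The graph meets $S$, so $|g|\le2d(L'+1)r_1\le r_0/4$ on $\mathcal Z$. All columns of the pair $(S,v)$, together with their $5\Lambda h$-neighborhoods, lie in the interior of this ball. For a probe $z$, put
$$y_z=(z,g(z)),\qquad\widetilde y_z=(y_z,\log\eta_k(y_z)).$$

A point $x$ of column $z$ with $I_k(x)=1$ satisfies $|x-y_z|\le5(1+L')\Lambda h$. Together with (B) and the Lipschitz property of $g$ and $\log\eta_k$, this gives a constant $c_1$ such that
$$|x^+-\widetilde y_z|\le c_1\epsilon^2,\qquad|\widetilde y_z-\widetilde y_{z'}|\le c_1\epsilon^2\tag{3}$$
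for every marked $k$-pure point $x$ of column $z$ and every probe $z'$ adjacent to $z$.

Call $z$ *clean* if both of the following hold:

- its column contains a marked $k$-pure point;
- every marked point $x$ of its column with $|x^+-\widetilde y_z|\le5c_1\epsilon^2$ is $k$-pure.

Suppose the root is clean, and consider the track started at the lowest marked $k$-pure point of its column. We claim that if all probes on the path from the root to $z$ are clean, then the point taken at $z$ is $k$-pure.

Argue by induction along the path. Let $x'$ be the $k$-pure point taken at the parent of $z$. By (3), column $z$ has a marked point whose lift is within $3c_1\epsilon^2$ of the lift of $x'$. The lift of the point actually taken is at least as close. By (3) again, it is within $5c_1\epsilon^2$ of $\widetilde y_z$, so that point is $k$-pure. This proves the claim. In particular, $|t(z)-g(z)|\lesssim h$ at every such $z$.

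**3) A probe is rarely unclean.** Fix a probe $z$ and write $y=y_z$. Under our conditioning, $y$ and the column of $z$ are fixed. For a large constant $c_2$, consider three events.

- $F_1$: $\ \sum_{j\ne k}a_j\mathbf 1\{\operatorname{dist}(y,\partial C_j)\le c_2h\}>\epsilon^3$.
- $F_2$: some point $x$ of the column with $|x-y|\le5c_1\epsilon^2$ satisfies
$$\sum_{i\ne j;\ i,j\ne k}a_ia_jI_i(x)I_j(x)\ge c_0\epsilon^4 .$$
- $F_3$: some $j\ne k$ satisfies both $\operatorname{dist}(y,\partial C_j)\le c_2\epsilon^2$ and $|\log\eta_j(y)-\log\eta_k(y)|\le c_2\epsilon^2$.

We show that $z$ is clean if $\Omega$ occurs and none of these events does. Since $F_1$ fails, every point of the column with $I_k(x)=1$ is $k$-pure. The point of the column nearest to $y$ is one of them, and it is marked by (C).

Now suppose that a marked point $x$ of the column has $|x^+-\widetilde y_z|\le5c_1\epsilon^2$ and is not $k$-pure. Then $I_k(x)=0$, while $T(x)\ge c_0\epsilon$ by (A). Let $j\neq k$ have the largest weight $a_j$ among the indices with $I_j(x)=1$. The double sum in $F_2$ equals
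$$T(x)^2-\sum_ia_i^2I_i(x)\ \ge\ T(x)\,(T(x)-a_j)\ \ge\ c_0\epsilon\,(T(x)-a_j).$$
Since $F_2$ fails, $T(x)-a_j<\epsilon^3$, so $x$ is $j$-pure. By (B), $x$ is within $3\Lambda h$ of $\partial C_j$, and $\log s(x)=\log\eta_j(x)+O(\epsilon^2)$. But $|x-y|$ and $|\log s(x)-\log\eta_k(y)|$ are at most $5c_1\epsilon^2$. So $F_3$ occurs if $c_2$ is large enough, a contradiction.

The pairs $(U_j,\xi_j)$, $j\ne k$, remain independent under our conditioning. By (G1) and Markov's inequality, with a union bound over $\lesssim\epsilon^2/h$ points for $F_2$,
$$P(F_1)\lesssim\frac{h}{\sigma\epsilon^3}=\frac{\epsilon^3}\sigma,\qquad P(F_2)\lesssim\frac{\epsilon^2}h\cdot\frac{(h/\sigma)^2}{\epsilon^4}=\frac{\epsilon^4}{\sigma^2}.$$

In $F_3$ the normalization $Z$ cancels:
$$\frac{\eta_j(y)}{\eta_k(y)}=\frac{a_j\xi_jw_j(y)}{a_k\xi_kw_k(y)}.$$
The second condition of $F_3$ thus forces $a_j\gtrsim a_k\ge\epsilon$, which leaves $\lesssim1/\epsilon$ possible indices $j$. For each of them, the first condition depends only on $U_j$ and has probability $\lesssim\epsilon^2/\sigma$. Given $U_j$, the second confines $\xi_j$ to an interval of length $\lesssim\epsilon^2$, which has probability $\lesssim\epsilon^2/\sigma$. Hence $P(F_3)\lesssim\epsilon^3/\sigma^2$.

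A path has $\lesssim\epsilon^{-2}$ probes. For every $z$, therefore,
$$P(\Omega\text{ occurs and some probe on the path to }z\text{ is not clean})\lesssim\epsilon/\sigma^2.\tag{4}$$

**4) Conclusion.** If the root is not clean, take $D_{k,S}=\emptyset$. By (4), this case contributes $\lesssim\epsilon/\sigma^2$ to the expectation in (iii). Otherwise let $D_{k,S}$ be the set $E_i$ produced by the track of step 2.

The function $g$ is feasible in the minimization that defines $\widehat g$, so $\sum_z|\widehat g(z)-g(z)|\le2\sum_z|t(z)-g(z)|$. Both $g$ and $\widehat g$ are Lipschitz, and there are $\asymp\epsilon^{-2(d-1)}$ probes. Thus
$$\operatorname{vol}\big(E_i\triangle(C_k\cap S)\big)\le\int_{\mathcal Z}|\widehat g-g|\lesssim\epsilon^2+\epsilon^{2(d-1)}\sum_z|t(z)-g(z)|.$$
Each summand is $O(h)$ if the path to $z$ is clean, and is at most $r_0$ otherwise. Now (4) gives the bound in (iii).

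By (B), $s_i\asymp a_k$. The starting point $x$ of the track is $k$-pure and has $I_k(x)=1$. It cannot also be $k'$-pure for some $k'\ne k$, because $a_k\ge\epsilon>\epsilon^3$. So no index is used twice. ■

### 7.2 Proof of Lemma 2

The dimension bound follows from (1) by summing over the levels below $j_0$. Write $W=W_{J,j_0}$ and $\lambda_*=\sum_{j=j_0}^J\lambda_j$.

The function $\psi_{i,Q,\nu}$ is bounded by $1$. It is a polynomial on every cube of level $J$, except those inside $Q$ that are cut by $E_i$. So $\|\psi^\perp_{i,Q,\nu}\|^2$ is at most the total volume of these exceptional cubes. For fixed $i$ and $j$, (1) then gives $\sum_{Q,\nu}\|\psi^\perp_{i,Q,\nu}\|^2\lesssim1/\ell$. Hence $\operatorname{tr}\mathsf T\lesssim\ell^{-1}\lambda_*\sum_is_i$. Since $W$ contains $\ell^d$ leading eigenfunctions, every unit vector $e\perp W$ satisfies
$$\langle\mathsf Te,e\rangle\le\ell^{-d}\operatorname{tr}\mathsf T\lesssim\ell^{-(d+1)}\lambda_*\sum_{i=1}^Ns_i.\tag{5}$$

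Let $P_{i,Q}$ be the Taylor polynomial of degree $[\alpha]$ of $u_i$ at $x_Q$. Let $Q'$ be the parent of $Q$, with $P_{i,Q'}=0$ at level $0$. On a cube $Q$ of level $j$ we have $|u_i-P_{i,Q}|\lesssim2^{-j\alpha}$. By equivalence of norms on polynomials of bounded degree,
$$P_{i,Q}-P_{i,Q'}=\sum_\nu c_{i,Q,\nu}\big(2^j(x-x_Q)\big)^\nu,\qquad|c_{i,Q,\nu}|\lesssim2^{-j\alpha}.$$
Telescoping over the levels gives, uniformly on $\mathcal X$ up to a null set,
$$u=\sum_{i\in\mathcal I}s_i\sum_{j=0}^J\ \sum_{Q\text{ of level }j}(P_{i,Q}-P_{i,Q'})\mathbf 1_{Q\cap E_i}+O(\ell^{-\alpha}).$$

A term belongs to $W$ if $E_i$ does not cut $Q$, or if $j<j_0$. Modulo $V_J$, the remaining terms add up to $u'=\sum s_ic_{i,Q,\nu}\psi^\perp_{i,Q,\nu}$. This sum is over $i\in\mathcal I$, all $\nu$, and cut cubes of levels $j_0\le j\le J$. For a unit vector $e\perp W$, the Cauchy–Schwarz inequality and (1) give
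$$\langle u',e\rangle^2\le\Big(\sum\frac{s_ic_{i,Q,\nu}^2}{\lambda_j}\Big)\langle\mathsf Te,e\rangle\lesssim\Big(\sum_{j=j_0}^J\frac{2^{j(d-1-2\alpha)}}{\lambda_j}\Big)\langle\mathsf Te,e\rangle=\lambda_*\langle\mathsf Te,e\rangle .$$
The supremum of the left side over $e$ is $\operatorname{dist}^2(u',W)$, so (5) completes the proof. ■

### 7.3 Regression Results

We may assume that $K$ is finite. Indeed, $\rho(n,K)\le3$, so the minimizing $\ell$ has $\ell^d\le3n$. Thus $\rho(n,K)\le\rho(n,\infty)$, with equality for $K\ge3n$.

#### 7.3.1 Semi-Supervised Upper Bound (Theorem 1)

The excess risk of $\widehat f_{m,n}$ is at most $4$. We may therefore assume $m\ge m_0$, and the event $\Omega^c$ contributes at most $4/m\lesssim\epsilon$.

*Reduction to one linear space.* We use the hold-out inequality [17, Theorem 7.1]. Suppose a response and $M$ given functions are all bounded by $1$, and one function is selected by least squares on $n'$ fresh examples. Then its expected squared $L^2(P_X)$ distance to the regression function is at most twice the smallest such distance, plus $O((1+\log M)/n')$.

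All candidates vanish outside $G$. So we can apply this inequality to the response $Y\mathbf 1_G(X)$, conditionally on everything but the second part of the labeled data. Here $M\lesssim(\log 6n)^2$, so the last term is $\lesssim n^{-2\alpha/(2\alpha+d)}\lesssim\rho(n,K)$.

Since $q=f^*p$ and $|f^*|\le1$, on $G$ we have
$$|\widehat q/\widehat p-f^*|\le\frac2{p_{\min}}\big(|\widehat q-q|+|\widehat p-p|\big).$$
Truncation only reduces this error. The set $\{p\ge p_{\min}\}\setminus G$ has volume $\lesssim\|\widehat p-p\|^2$.

Given the perturbation and the list, each coefficient of $\widehat q$ is unbiased for $\langle q,e\rangle$ and has variance at most $\kappa/n_1$. With Lemma 1(i), we obtain for every fixed admissible pair $(J,j_0)$ and $W=W_{J,j_0}$
$$\mathbb E[\mathcal E(\widehat f_{m,n})]\lesssim\mathbb E\Big[\mathbf 1_\Omega\Big(\frac{\dim W}n+\operatorname{dist}^2(q,W)\Big)\Big]+\epsilon+\rho(n,K).\tag{6}$$

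*Choice of the pair.* Round the minimizer in the definition of $\rho$ up to a power of two $\ell=2^J\le6n$. Since $\beta$ decreases in $\ell$, we have $\ell^d/n+\beta(\ell,K)\lesssim\rho(n,K)$. We choose $j_0$ so that
$$K(2^{j_0(d-1)}-1)\le\ell^d\qquad\text{and}\qquad\ell^{-(d+1)}\lambda_*^2\lesssim\beta(\ell,K).\tag{7}$$

If $\alpha\le(d+1)/2$, take $j_0=0$. Then $\lambda_j\le2^{-j}\ell^{(d+1)/2-\alpha}$, so $\ell^{-(d+1)}\lambda_*^2\le4\ell^{-2\alpha}$.

If $\alpha>(d+1)/2$, take the largest $j_0\le J$ that satisfies the first inequality. Then $\lambda_*^2\le4\cdot2^{-j_0(d-1)\theta}$. When $j_0=J$, this gives $\ell^{-(d+1)}\lambda_*^2\le4\ell^{-2\alpha-2}$. When $j_0<J$, maximality gives $2^{-j_0(d-1)}\le\min\{1,2^{d-1}K/\ell^d\}$. In both cases (7) holds.

By Lemma 1(ii), Lemma 2 and (7), $\mathbb E[\mathbf 1_\Omega\dim W]\lesssim\ell^d$. It remains to bound the distance in (6). Write $q=q_{\rm heavy}+q_{\rm light}$, according to whether $a_k\ge\epsilon$.

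*Heavy components.* On $\Omega$, put
$$\widetilde q=\sum_{k\text{ heavy}}\ \sum_S\pi_kw_kf_k\mathbf 1_{D_{k,S}}.$$
Jensen's inequality and Lemma 1(iii) give $\mathbb E[\mathbf 1_\Omega\|q_{\rm heavy}-\widetilde q\|^2]\lesssim\epsilon/\sigma^2$.

The terms with $D_{k,S}=S$ add up to a function that has bounded Hölder norm on each patch. It is within $O(\ell^{-\alpha})$ of $V_J$, trivially so if $\ell<1/r_1$.

A term with $D_{k,S}=E_i$ equals $s_iu_i\mathbf 1_{E_i}$, where $u_i=\pi_kw_kf_k/s_i$ has $\|u_i\|_\alpha\lesssim1$. The indices used are distinct, and their weights sum to $O(1)$ because there are $O(1)$ patches. Lemma 2, Lemma 1(ii) and (7) now give
$$\mathbb E[\mathbf 1_\Omega\operatorname{dist}^2(q_{\rm heavy},W)]\lesssim\beta(\ell,K)+\epsilon/\sigma^2 .$$

*Light components.* We have two bounds. First, $|q_{\rm light}|\lesssim K\epsilon$ everywhere, so its squared distance to $W$ is $\lesssim K^2\epsilon^2$. Up to this point we have not used that the $f_k$ are chosen before the perturbation.

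Second, $Zq_{\rm light}=\sum_{a_k<\epsilon}a_k\xi_kw_kf_k\mathbf 1_{C_k}$ is a sum of independent random elements of $L^2$, with norms $\lesssim a_k$. If $\bar q$ is its mean, then
$$\mathbb E\|Zq_{\rm light}-\bar q\|^2\lesssim\sum_{a_k<\epsilon}a_k^2\le\epsilon .$$
The function $\bar q$ is the convolution of a bounded function with $\sigma^{-d}\varphi(\cdot/\sigma)$. So $\|\bar q\|_\alpha\lesssim\sigma^{-\alpha}$, and $\operatorname{dist}(\bar q,V_J)\lesssim(\sigma\ell)^{-\alpha}$. Since $Z\ge1$ and $V_J\subseteq W$ is a linear space,
$$\mathbb E\operatorname{dist}^2(q_{\rm light},W)\lesssim\epsilon+\sigma^{-2\alpha}\rho(n,K).$$
Substituting these bounds in (6) proves the theorem. ■

#### 7.3.2 Lower Bounds (Theorem 2)

The minimax risk is nonincreasing in $n$, so we may assume that $n$ exceeds a constant. In each part we put a prior on $\mathcal P(K)$, independent of the perturbation, and reveal the perturbation to the learner. All labels are $\pm1$, so their law is determined by the means $f_k$.

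**1) The construction.** Write $x=(z,t)$ with $z\in\mathbb R^{d-1}$. Fix a nonzero $1$-Lipschitz function $\zeta$ supported in $(-1/2,1/2)^{d-1}$, with $\int\zeta=0$ and $|\zeta|\le1/4$. Let $\ell$ be a real number exceeding a large constant. Let $\mathcal Q$ be the set of cells of the grid $\ell^{-1}\mathbb Z^{d-1}$ inside $[0.4,0.6]^{d-1}$, so that $|\mathcal Q|\asymp\ell^{d-1}$.

For $Q\in\mathcal Q$ with center $z_Q$, put $\zeta_Q(z)=\ell^{-1}\zeta(\ell(z-z_Q))$. For a height $H\in[0.4,0.5]$ and signs $\omega\in\{\pm1\}^{\mathcal Q}$, define
$$C(H,\omega)=\Big\{(z,t):\ z\in[0.3,0.7]^{d-1},\ \ H+\sum_Q\omega_Q\zeta_Q(z)\le t\le0.7\Big\}.$$
Its volume does not depend on $\omega$. In a ball of radius $r_0\le1/25$, it coincides with a box or with a $1$-Lipschitz epigraph. The uniform distribution on it therefore satisfies conditions 1 and 2 under the hypotheses of the theorem.

Our mixtures have a *background* component, uniform on $[1/4,3/4]^d$, with weight $1/2$ and mean label $0$. The remaining weight is shared equally by *foreground* components, uniform on sets $C(H,\omega)$. Since $\sigma\le1/100$, these stay inside the background after the perturbation. Thus $1\le p\le\kappa$ on the support, and $\mathcal E$ is the full excess risk.

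**2) Parts (b) and (c).** We use Assouad's lemma [18] in the following form. Suppose there are disjoint regions indexed by $Q\in\mathcal Q$. On region $Q$, let the target depend only on $\omega_Q$, with its two versions at squared $L^2$ distance at least $s$. Suppose also that changing one sign changes the law of the data by at most $1/2$ in total variation. Then under uniform signs every estimator has expected squared $L^2$ error at least $|\mathcal Q|s/16$.

For (b), take one foreground component, on $C(1/2,\omega)$, with $Y\equiv1$. Then $f^*$ vanishes off this component, and on it equals a constant $\gtrsim1$ that does not depend on $\omega$. Changing $\omega_Q$ alters the component only above the translated cell $Q$, on a set of volume $\asymp\ell^{-d}$. So $s\asymp\ell^{-d}$, and the law of all the data changes by $\lesssim(n+m)\ell^{-d}$ in total variation. Taking $\ell$ to be a large multiple of $(n+m)^{1/d}$ gives risk $\gtrsim1/\ell$.

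For (c), take two foreground components, on $C(1/2,\omega)$ with $Y\equiv1$ and on $C(1/2,-\omega)$ with $Y\equiv-1$. The sum of their indicators does not depend on $\omega$. When $\sigma=0$, neither does $p$. Between the two lower boundaries $|f^*|$ is a positive constant, and elsewhere $f^*=0$. Changing $\omega_Q$ reverses the sign of $f^*$ above $Q$. The same argument applies, with $\ell$ a large multiple of $n^{1/d}$.

**3) A bound for linear models.** For part (a) we need the following lemma.

**Lemma 3.** *Let $X$ have a known density $p$, and let $\phi_1,\dots,\phi_M$ be known functions with $\sum_i|\phi_i|\le1/2$. Let $Y=\pm1$ have conditional mean $f_\tau=\sum_i\tau_i\phi_i$, where the $\tau_i$ are independent with density $\cos^2(\pi\tau/2)$ on $[-1,1]$. Let $\delta_i$ be the distance in $L^2(p)$ from $\phi_i$ to the span of the other functions. Then every estimator based on $n$ labeled examples satisfies*
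$$\mathbb E\int(\widehat f-f_\tau)^2p\ \ge\ \frac1{2\pi^2}\sum_i\min\{1/n,\ \delta_i^2\}.$$

*Proof.* The Bayes estimator is $f_{\widehat\tau}$, where $\widehat\tau$ is the posterior mean. Its loss is $(\widehat\tau-\tau)^\top\mathsf G(\widehat\tau-\tau)$, where $\mathsf G$ is the Gram matrix of the $\phi_i$ in $L^2(p)$.

The van Trees inequality [19, 20] states that $\mathbb E(\widehat\tau-\tau)(\widehat\tau-\tau)^\top$ dominates the inverse of the sum of the expected Fisher information of the data and the Fisher information of the prior. The former is at most $\frac43n\mathsf G$, since $|f_\tau|\le1/2$, and the latter is $\pi^2\mathsf I$. So the risk is at least
$$\frac1{\pi^2}\operatorname{tr}\big(\mathsf G(\mathsf I+n\mathsf G)^{-1}\big)=\frac1{\pi^2n}\sum_i\Big(1-\big[(\mathsf I+n\mathsf G)^{-1}\big]_{ii}\Big).$$
The reciprocal of this diagonal entry is $\min\{u^\top(\mathsf I+n\mathsf G)u:u_i=1\}\ge1+n\delta_i^2$. The risk is therefore at least $\pi^{-2}\sum_i\delta_i^2/(1+n\delta_i^2)$. □

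**4) Part (a).** We show that for all $\ell$ above a constant,
$$R_\sigma(n,\infty,K)\gtrsim\min\{\ell^d/n,\ \beta(\ell,K)\}.\tag{8}$$
This suffices. The two terms are equal at some $\ell\ge n^{1/(2\alpha+d)}$, and their common value is at least $\rho(n,K)/2$.

First take a single component, uniform on the background cube. Apply Lemma 3 to $\asymp\ell^d$ disjoint smooth bumps of width $1/\ell$, whose height is a small multiple of $\ell^{-\alpha}$. Here $\delta_i^2\asymp\ell^{-2\alpha-d}$, and we obtain the classical bound $\min\{\ell^d/n,\ell^{-2\alpha}\}$ up to a constant. This proves (8) if $\alpha\le(d+1)/2$ or $K\le2\ell$, since then $\beta(\ell,K)\lesssim\ell^{-2\alpha}$.

Now let $\alpha>(d+1)/2$ and $K>2\ell$. Put
$$c_3=80\cdot8^{d-1},\qquad K'=\min\Big\{K-1,\ \Big\lfloor\frac{\ell^d}{10^{d-1}c_3}\Big\rfloor\Big\},\qquad r=\Big(\frac{c_3K'}{\ell^d}\Big)^{1/(d-1)}.$$
For large $\ell$ we have $K'\ge\ell$. Hence $8/\ell\le r\le1/10$ and $r^{d-1}\asymp\min\{1,K/\ell^d\}$.

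Take $K'$ foreground components, on sets $C(H_k,\omega_k)$. All heights and signs are independent. The signs are uniform, and each $H_k$ is uniform on $\mathcal H=\ell^{-1}\mathbb Z\cap[0.4,0.5]$, which has at least $\ell/20$ elements.

Choose $\asymp r^{-(d-1)}$ cells $A$ of a grid of mesh $r$ inside $[0.4,0.6]^{d-1}$, with centers $z_A$. Fix a smooth function $0\le\chi\le1$, supported in $(-1/2,1/2)^{d-1}$ and equal to $1$ on $[-1/4,1/4]^{d-1}$. Before translation, let
$$f_k(z,t)=c_4r^\alpha\sum_A\tau_{k,A}\,\chi\big((z-z_A)/r\big),$$
with the $\tau_{k,A}$ distributed as in Lemma 3. Condition 3 holds if the constant $c_4\le1/2$ is small enough.

Reveal everything except the $\tau_{k,A}$. Let $\chi_{k,A}$ be the bump of cell $A$, translated by $U_k$. Then Lemma 3 applies to the functions
$$\phi_{k,A}=c_4r^\alpha\,\pi_kw_k\,\chi_{k,A}\mathbf 1_{C_k}/p,$$
and there are $\asymp K'r^{-(d-1)}\asymp\ell^d$ of them.

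Fix $(k,A)$. Condition on the perturbation and on the shapes of all other components, and shift coordinates so that $U_k=0$. Let $\mathcal F\subset L^2(A\times\mathbb R)$ be spanned by the restrictions of the functions $\chi_{k',A'}\mathbf 1_{C_{k'}}$ with $(k',A')\ne(k,A)$. Those with $k'=k$ vanish there, and each $k'\ne k$ contributes at most $2^{d-1}$ nonzero ones. So $\dim\mathcal F\le2^{d-1}K'$, and $\mathcal F$ does not depend on $(H_k,\omega_k)$. The factors $\pi_{k'}w_{k'}$ are constants $\asymp1/K'$, and $p\le\kappa$, so
$$\delta_{k,A}^2\gtrsim(r^\alpha/K')^2\,\Delta^2,\qquad\Delta:=\operatorname{dist}(\chi_{k,A}\mathbf 1_{C_k},\mathcal F).\tag{9}$$

To bound $\Delta$ from below, define
$$e_{H,Q}=\tfrac12\big(\mathbf 1\{t\ge H+\zeta_Q(z)\}-\mathbf 1\{t\ge H-\zeta_Q(z)\}\big).$$
For $H\in\mathcal H$ and $Q\in\mathcal Q$, these functions have disjoint supports and a common squared norm $\mu\asymp\ell^{-d}$. Moreover, $\mathbf 1_{C(H,\omega)}$ is the sum of $\sum_Q\omega_Qe_{H,Q}$ and a function that does not depend on $\omega$.

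Let $\mathcal Q_A$ be the set of cells $Q$ on which $\chi_{k,A}=1$. Since $r\ell\ge8$, we have $|\mathcal Q_A|\ge(r\ell/4)^{d-1}$. Hence
$$|\mathcal H|\,|\mathcal Q_A|\ge\frac{c_3K'}{20\cdot4^{d-1}}\ge4\dim\mathcal F .$$
Let $\Pi$ be the orthogonal projection onto $\mathcal F$. Bessel's inequality gives
$$\sum_{H\in\mathcal H}\ \sum_{Q\in\mathcal Q_A}\|\Pi e_{H,Q}\|^2\le\mu\dim\mathcal F\le\mu|\mathcal H|\,|\mathcal Q_A|/4 .$$
So at least half of the heights $H$ satisfy $\sum_{Q\in\mathcal Q_A}\|e_{H,Q}-\Pi e_{H,Q}\|^2\ge\mu|\mathcal Q_A|/2$.

Condition on $H_k$ being such a height. Then $\Delta=\|v_0+\sum_Q\omega_{k,Q}v_Q\|$ for fixed vectors $v_0$ and $v_Q$, with $v_Q=e_{H_k,Q}-\Pi e_{H_k,Q}$ for $Q\in\mathcal Q_A$. Expanding in the independent signs gives
$$\mathbb E\Delta^2=\|v_0\|^2+\sum_Q\|v_Q\|^2\gtrsim r^{d-1}/\ell,\qquad\mathbb E\Delta^4\le3(\mathbb E\Delta^2)^2 .$$
By the Paley–Zygmund inequality, $\Delta^2\ge\frac12\mathbb E\Delta^2$ with conditional probability at least $1/12$. By (9), with overall probability at least $1/24$,
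$$\delta_{k,A}^2\gtrsim\frac{r^{2\alpha+d-1}}{K'^2\,\ell}\asymp r^{2\alpha-d+1}\ell^{-2d-1}.$$

Finally, $r^{2\alpha-d+1}=(r^{d-1})^\theta\asymp\min\{1,K/\ell^d\}^\theta$. Averaging the bound of Lemma 3 over the shapes and the perturbation gives
$$R_\sigma(n,\infty,K)\gtrsim\min\Big\{\frac{\ell^d}n,\ \ell^{-(d+1)}\min\{1,K/\ell^d\}^\theta\Big\}.$$
Together with the single-component bound, this proves (8). ■

## References

[1] Singh, A., Nowak, R.D., Zhu, X.: Finite sample analysis of semi-supervised learning. Technical Report ECE-08-03, University of Wisconsin–Madison. Conference version: Unlabeled data: Now it helps, now it doesn't. In: Advances in Neural Information Processing Systems 21 (2008) 1513–1520

[2] Mey, A., Loog, M.: Improvability through semi-supervised learning: A survey of theoretical results. arXiv:1908.09574 (2019)

[3] Castelli, V., Cover, T.M.: On the exponential value of labeled samples. Pattern Recognition Letters **16** (1995) 105–111

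[4] Dan, C., Leqi, L., Aragam, B., Ravikumar, P., Xing, E.P.: Sample complexity of nonparametric semi-supervised learning. arXiv:1809.03073 (2018)

[5] Aragam, B., Dan, C., Xing, E.P., Ravikumar, P.: Identifiability of nonparametric mixture models and Bayes optimal clustering. arXiv:1802.04397 (2018)

[6] Rigollet, P.: Generalization error bounds in semi-supervised classification under the cluster assumption. Journal of Machine Learning Research **8** (2007) 1369–1392

[7] Tan, R., Zang, Y.: High-dimensional semi-supervised classification via the Fermat distance. arXiv:2604.23573 (2026)

[8] Goldberg, A., Zhu, X., Singh, A., Xu, Z., Nowak, R.: Multi-manifold semi-supervised learning. In: Artificial Intelligence and Statistics, AISTATS (2009)

[9] Azizyan, M., Singh, A., Wasserman, L.: Density-sensitive semisupervised inference. Annals of Statistics **41** (2013) 751–771

[10] Göpfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I., Urner, R.: When can unlabeled data improve the learning rate? In: Conference on Learning Theory, COLT (2019)

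[11] Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. Journal of the ACM **51** (2004) 385–463

[12] Ge, R., Huang, Q., Kakade, S.M.: Learning mixtures of Gaussians in high dimensions. In: Symposium on Theory of Computing, STOC (2015)

[13] Aragam, B., Yang, R.: Uniform consistency in nonparametric mixture models. arXiv:2108.14003 (2021)

[14] Pinkus, A.: $n$-Widths in Approximation Theory. Springer (1985)

[15] Makovoz, Y.: Random approximants and neural networks. Journal of Approximation Theory **85** (1996) 98–109

[16] Parhi, R., Nowak, R.D.: Near-minimax optimal estimation with shallow ReLU neural networks. arXiv:2109.08844 (2021)

[17] Györfi, L., Kohler, M., Krzyżak, A., Walk, H.: A Distribution-Free Theory of Nonparametric Regression. Springer (2002)

[18] Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)

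[19] Van Trees, H.L.: Detection, Estimation, and Modulation Theory, Part I. Wiley (1968)

[20] Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli **1** (1995) 59–79
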